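# The Number of Scores in Ordinal Regression: Consistency versus Rank-Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended binary classification predicts one of $K$ ranks by answering $K-1$ binary questions, and most algorithms compute the answers as affine functions of a few shared linear scores. We study how many scores are needed to reproduce exactly every rank-monotonic linear classifier on a finite input space, when $K$ is fixed and the features may be replaced by polynomially many new ones. If the new answers only need the correct signs, the number is $\Theta(\log K)$: one explicit coding matrix with $3\lceil\log_2(K-1)\rceil+1$ columns always works, and fewer than $\lfloor\log_2(K-1)\rfloor$ scores do not. If the new answers must remain rank-monotonic, the number is exactly $K-1$. Below either limit, a class of constant-degree polynomial classifiers on $\{0,1\}^N$ needs $\exp(N^{c})$ features, where $c>0$ depends on $K$. These lower bounds hold for arbitrary features and for codes adapted to the target. They use very small margins, which is unavoidable.

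## 1 Introduction

In ordinal regression, an input $x$ has a rank in $\{1,\dots,K\}$. Li and Lin [1] reduce the problem to a single binary classifier $f(x,k)$ whose sign tells whether the rank of $x$ exceeds $k$. They single out two desirable properties. The classifier is *consistent* if its answers switch from yes to no at most once as $k$ grows, and never switch back. It is *rank-monotonic* if the values $f(x,k)$ themselves are non-increasing in $k$. The second property is the usual means of obtaining the first.

Algorithms differ in how much the $K-1$ answers share. The thresholded model $f(x,k)=g(x)-\theta_k$ uses one score. It underlies proportional odds [2], perceptron ranking [3], support vector ordinal regression [4], and the output layer of CORAL [5]. Frank and Hall [6] use $K-1$ unrelated scores. Between these extremes lie constrained partial proportional odds [7], models with separate location and dispersion scores [8], and reduced-rank models [9].

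With the features held fixed, sharing obviously loses expressive power. One may hope, however, that a richer feature map or kernel makes up for the loss. How many scores are needed once we are free to choose the features?

We show that the two properties lead to very different answers. Consistency can always be had with $O(\log K)$ scores and polynomial features, regardless of the margin and of the number of inputs. This order is optimal. Rank-monotonicity, in the worst case, permits no sharing at all: any linear relation among the $K-1$ weight vectors forces a stretched-exponential number of features. All statements concern exact representation, by scores that are linear in a feature map common to the whole class of targets.

Section 2 defines the models and states the main theorem. Section 3 constructs the logarithmic code, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The score-sharing framework

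Throughout, $K\ge3$, $n=K-1$, and the input space $\mathcal X$ is finite. We write $[\![\cdot]\!]$ for the indicator of a condition. A function $f\colon\mathcal X\times\{1,\dots,n\}\to\mathbb R$ *represents* a ranking rule $r$ if
$$f(x,k)>0\iff k<r(x).$$
Such an $f$ is consistent, and $r(x)=1+\sum_k[\![f(x,k)>0]\!]$. Consistency is all that the derivation of the cost bound for V-shaped costs in [1, Section 2.1] uses.

### 2.1 Models with few scores

An *$s$-score classifier* over a feature map $\phi\colon\mathcal X\to\mathbb R^D$ has the form
$$f(x,k)=\sum_{j=1}^{s}B_{kj}\,\langle w_j,\phi(x)\rangle-\theta_k .\tag{1}$$
We call $B$ the *coding matrix*. The thresholded model is the case where $B$ is a single column of ones.

A class $\mathcal R$ of ranking rules has an *$s$-score model of dimension $D$* if there is one map $\phi$ over which every $r\in\mathcal R$ is represented in the form (1). The weights, the coding matrix and the thresholds may all depend on $r$. The model is *rank-monotonic* if each representation satisfies $f(x,1)\ge\dots\ge f(x,n)$ for all $x$.

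A class is *linear of dimension $d$* if it has a rank-monotonic $n$-score model of dimension $d$. That is, each question gets its own hyperplane. We say that $s$ scores *suffice for consistency* if there is a polynomial $P$, depending only on $K$, such that every linear class of dimension $d$ has an $s$-score model of dimension at most $P(d)$. They *suffice for rank-monotonicity* if this model can always be taken rank-monotonic.

**Theorem 1 (number of scores)** *The least number of scores that suffices for consistency lies between $\lfloor\log_2(K-1)\rfloor$ and $3\lceil\log_2(K-1)\rceil+1$. The least number that suffices for rank-monotonicity is $K-1$.*

This follows from Theorems 4 and 5 below.

### 2.2 Two simple constructions

The difference between the two requirements already appears at $K=4$. If $f_1>f_2>f_3$, the identity
$$(f_2-f_3)f_1+(f_1-f_2)f_3=(f_1-f_3)f_2$$
gives two quadratic scores $g_1=(f_2-f_3)f_1$ and $g_2=(f_1-f_2)f_3$. The values $g_1,\ g_1+g_2,\ g_2$ have the signs of $f_1,f_2,f_3$, but they need not be decreasing. By Theorem 1, no polynomial-size feature map repairs this in general.

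A margin changes the picture. For $0<\gamma,\eta\le\frac12$, there is a rational function $\varrho$ of degree $O(\log\frac1\gamma\log\frac1\eta)$ that is within $\eta$ of $\operatorname{sign}(t)$ for $\gamma\le|t|\le1$ [12, 13]. The following is a direct use of the method of Beigel, Reingold and Spielman [13].

**Proposition 2 (large margins)** *Suppose that $f$ represents $r$ and that $\gamma\le|f(x,k)|\le1$ everywhere, with $0<\gamma\le\frac12$. Then $r$ has a rank-monotonic representation by two scores that are polynomials of degree $O(K\log K\log\frac1\gamma)$ in $f(x,1),\dots,f(x,n)$.*

PROOF Take $\eta=1/(2n)$. Then $1+\sum_k(1+\varrho(f(x,k)))/2$ is within $\frac14$ of $r(x)$. Write it as $g_1/g_2$, where $g_2>0$ is the product of the squared denominators, and use $g_1-(k+\frac12)g_2$. ∎

Thus inverse-polynomial margins allow two scores in quasi-polynomial dimension. The difficulty in Theorem 1 is to remove all dependence on the margin.

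## 3 A logarithmic coding matrix

With an arbitrary decoder, $\lceil\log_2K\rceil$ scores are easily enough, as in output coding [14]. Each binary digit of $r(x)-1$ is given by the sign of a product of some of the $f(x,k)$. In (1), however, every answer must be a *linear* function of the scores. This is what makes $f$ a single linear classifier on extended examples.

Let $h=\lceil\log_2n\rceil$ and $\nu_i(k)=\lfloor(k-1)/2^i\rfloor$ for $0\le i\le h$. Define $E$ to be the $n\times(3h+1)$ matrix whose columns, as functions of $k$, are
$$1\qquad\text{and}\qquad \nu_i(k),\ \ \nu_i(k)^2,\ \ \nu_i(k)^3\qquad(0\le i<h).$$

### 3.1 Crossing a block of thresholds

A *block* is a nonempty interval $I=\{p,\dots,q-1\}\subseteq\{1,\dots,n\}$. We first find a polynomial curve in the column space of $E$ along which exactly the answers in $I$ change sign. Given $\tau\in\mathbb R$, let the *type* of $k$ be $1$ for $k<p$, $\tau$ for $k\in I$, and $-1$ for $k\ge q$. Put $A=4\cdot8^h$ and $\epsilon=1/(4A)$.

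**Lemma 3 (block crossing)** *For every block $I$ there is a polynomial curve $v_I(\tau)$ of degree at most $2h-1$ in the column space of $E$ with the following properties.*

*(a) For $0<|\tau|\le1$, each entry has the sign of its type and has absolute value at least $\frac12\epsilon^{h-1}|\tau|^{2h-1}$.*

*(b) For $|\tau|\ge\frac12$, each entry has absolute value at most $2A(2|\tau|)^{2h-1}$.*

PROOF Regard the nonempty level sets of $\nu_i$ as the nodes at height $i$ of a binary tree. Call a node *mixed* if it meets more than one of the three ranges $k<p$, $k\in I$, $k\ge q$, and *pure* otherwise. At most two nodes at each height are mixed.

For $i<h$, consider the nodes at height $i$ whose parent is mixed or is the root. There are at most four of them. Let $P_i$ be the Lagrange polynomial, of degree at most three in the node index, that vanishes at the mixed ones and equals the type at the pure ones. Its coefficients are affine in $\tau$, and $|P_i(\nu_i(k))|\le A\max(1,|\tau|)$ for all $k$. Set
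$$v_I(\tau)_k=\sum_{i=0}^{h-1}(\epsilon\tau^2)^{h-1-i}P_i(\nu_i(k)).$$
This curve lies in the column space of $E$, and (b) follows by summing a geometric series.

For (a), let $i<h$ be the largest height at which the node of $k$ is pure. The terms of greater height vanish. The term of height $i$ is $(\epsilon\tau^2)^{h-1-i}$ times the type of $k$, and the type has absolute value at least $|\tau|$. The remaining terms total at most the same factor times $2A\epsilon\tau^2\le|\tau|/2$. ∎

### 3.2 Combining the blocks

**Theorem 4 (universal code)** *There is a polynomial map $G\colon\mathbb R^n\to\mathbb R^{3h+1}$ of degree $K^{O(1)}$ such that $(EG(f))_k$ has the sign of $f_k$ whenever $f_1>\dots>f_n$ and no $f_k$ is zero. Consequently, every linear class of dimension $d$ has a $(3h+1)$-score model with coding matrix $E$ and dimension at most $\binom{d+K^{O(1)}}{d}$.*

PROOF We build one rational expression for each block and one for the remaining cases. We then combine them with inverse-power weights, in the manner of Shepard [15]. Call a vector *correct* if its entries have the signs of $f_1,\dots,f_n$.

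*Blocks.* For $I=\{p,\dots,q-1\}$, let
$$\tau_I=\frac{f_p-f_{q-1}}{f_p}+\frac{f_p}{f_{p-1}-f_p}+\frac{f_p}{f_{q-1}-f_q},$$
omitting the second term if $p=1$ and the third if $q=n+1$. At least one term is nonzero, and every nonzero term has the sign of $f_p$. So $\tau_I$ has that sign too.

Suppose that $|\tau_I|\le\frac12$, so that each term is at most $\frac12$ in absolute value. The first term shows that all $f_k$ with $k\in I$ have the sign of $f_p$. The other two, when present, give $f_{p-1}>0$ and $f_q<0$. Hence $v_I(\tau_I)$ is correct.

*The remaining cases.* Define
$$S_l=\sum_{k\ne l}\frac{f_l\,|f_l-f_k|}{f_l^2+(f_l-f_k)^2}.$$
This is a rational function, because the order of the $f_k$ is known. It has the sign of $f_l$, and $|S_l|\le n/2$. We claim that
$$|\tau_I|>\tfrac18\ \text{ for all } I\quad\Longrightarrow\quad|S_l|\ge\tfrac1{51}\ \text{ for all } l.\tag{2}$$
It is enough to find $k$ with $\frac1{50}\le|f_k-f_l|/|f_l|\le50$. If there is none, the block $I=\{k:|f_k-f_l|<|f_l|/50\}$ satisfies
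$$|\tau_I|\le\frac2{49}+2\cdot\frac{51/50}{50-1/50}<\frac18 .$$
This proves (2).

Let $\pi(t)$ be the probability that a binomial variable with $M$ trials and success probability $\frac12+t/n$ exceeds $M/2$. This polynomial maps $[-n/2,n/2]$ into $[0,1]$. By Hoeffding's inequality, for some $M=O(n^2\log n)$ it is within $1/(4n)$ of $[\![t>0]\!]$ whenever $\frac1{51}\le|t|\le n/2$. Put
$$(v_0)_k=\tfrac12-k+\sum_l\pi(S_l).$$
The vector $v_0$ is affine in $k$, so it lies in the column space of $E$. Its entries are always at most $K$ in absolute value. Under the hypothesis of (2), it is correct and its entries are at least $\frac14$ in absolute value.

*Combination.* Choose an integer $b\ge h$, with $b=O(h^2)$, such that
$$2An^24^{-b}<\tfrac14\qquad\text{and}\qquad \tfrac12\,4^b\epsilon^{h-1}8^{1-2h}>K+1 .$$
Consider
$$v=v_0+\sum_I(4\tau_I)^{-2b}\,v_I(\tau_I).$$
The terms with $|\tau_I|\le\frac12$ are correct. By Lemma 3(b), the other terms of the sum total less than $\frac14$ in each entry. If some $|\tau_I|\le\frac18$, then by Lemma 3(a) that term exceeds $K+1$ in absolute value in each entry, so $v$ is correct. Otherwise (2) applies, and $v$ is again correct.

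Now $v$ is $E$ times a vector of rational functions of degree $K^{O(1)}$, whose denominators do not vanish at the admissible $f$. Multiplying by the square of a common denominator gives $G$.

For the last assertion, replace a rank-monotonic linear $f(x,k)$ by $f(x,k)-\eta k$ with a small $\eta>0$. On the finite set $\mathcal X$ this removes ties and zeros without changing the rule. The coordinates of $G(f(x,\cdot))$ are then polynomials of degree $K^{O(1)}$ in the $d$ original features. ∎

Let $e_k$ be the $k$-th row of $E$. Li and Lin append a code for $k$ to the input. Here the extended example is instead the product $\phi(x)\otimes e_k$, so the extended kernel is $\langle e_k,e_{k'}\rangle$ times a polynomial kernel. Theorem 4 says that this kernel separates the extended examples of every rule in a linear class.

## 4 Lower bounds

The dimension of one-score models has been studied under the names generalized round-rank [10] and monotone rank [11]. The polynomial lower bound in [11] comes from the sign-rank of the binary questions, through Forster's theorem [16]. That route is closed here, because each binary question is easy by assumption.

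The closest work concerns intersections of halfspaces. Sherstov [18] related their threshold degree to rational approximation of the sign function. Bun and Juvekar [19] recently showed that small sign-rank is not preserved by intersection. Our obstruction is of the same kind, and the special model $g_1-\theta_kg_2$ with $g_2>0$ is directly related to their problem, since comparing two such ratios can compute an intersection. We need to treat any number of scores, with unknown and possibly ill-conditioned coding matrices, and we give a direct argument.

**Theorem 5 (lower bounds)** *For each $K\ge3$ there is $c>0$ with the following property. For all large $N$, there is a class of ranking rules on $\{0,1\}^N$, each represented by a rank-monotonic polynomial classifier of degree $O(K^2\log K)$, such that:*

*(a) every $s$-score model with $s<\lfloor\log_2(K-1)\rfloor$ has dimension at least $\exp(N^c)$;*

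*(b) every rank-monotonic $s$-score model with $s<K-1$ has dimension at least $\exp(N^c)$.*

The class is linear of dimension $N^{O(K^2\log K)}$, so this gives both lower bounds in Theorem 1.

In the rest of the section, $m$ is an integer that is sufficiently large in terms of $K$. The letter $C$ denotes absolute constants, which may differ between occurrences.

### 4.1 The hard class

Put
$$L=m^{6K^2+2},\qquad N=40L(L+1),\qquad \sigma=2^L\sqrt{40L},\qquad\delta=\frac1{\sigma\sqrt m}\le2^{-L}.$$
For $a,x\in\mathcal X=\{0,1\}^N$, define the integer
$$z_a(x)=\sum_{j=0}^{L}\sum_{i=1}^{40L}2^ja_{ji}x_{ji}.$$

Let $J=K^2$ and $\Delta=\lfloor1/(J\delta)\rfloor$. Fix a sequence of ranks $y_0,y_1,\dots,y_J=y_0$ in which every ordered pair of ranks, equal or not, occurs consecutively. An Eulerian circuit of the complete directed graph with loops provides one.

For $a\in\mathcal X$ and $t_0\in\mathbb Z+\frac12$, the rule $r_{a,t_0}$ is the step function of $z_a(x)$ that passes from $y_{i-1}$ to $y_i$ at the *jump* $t_0+i\Delta$, for $i=1,\dots,J$. The hard class consists of all these rules.

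**Lemma 6 (representation)** *Each $r_{a,t_0}$ is represented by a rank-monotonic polynomial classifier of degree $O(K^2\log K)$.*

PROOF Let $w=(z_a(x)-t_0)/\Delta$, which is never an integer. Set $\alpha_{ik}=1$ if $k<\min(y_{i-1},y_i)$, $\alpha_{ik}=-1$ if $k\ge\max(y_{i-1},y_i)$, and $\alpha_{ik}=0$ otherwise. Set $\beta_i=\frac12$ if $y_i\ge y_{i-1}$, and $\beta_i=-\frac12$ otherwise. Consider
$$\bigl(2[\![k<y_0]\!]-1\bigr)+\sum_{i=1}^J\Bigl(\frac{3}{4(w-i)}\Bigr)^{2b}\bigl(\alpha_{ik}+\beta_i(w-i)\bigr),$$
where the integer $b=O(\log K)$ satisfies $\frac32J(\frac34)^{2b}<1$ and $(\frac32)^{2b}>8$. Every term is non-increasing in $k$.

The summands with $|w-i|<1$ have the required sign, and the other summands total less than $1$ in absolute value. If some $|w-i|\le\frac12$, that summand exceeds $2$ in absolute value and decides the sign. Otherwise the rank is $y_0$, and the initial term has the required sign. Multiplying by $\prod_i(w-i)^{2b}$ gives the polynomial classifier. ∎

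### 4.2 From features to functions of one variable

We average the scores over the level sets of $z_a$, after rescaling the inputs so that no few of them dominate. Rescaling followed by a spectral estimate is the strategy of Forster [16] and of Razborov and Sherstov [17]. The rescaling we use is due to Cohen et al. [20, Lemma 1]:

> For a subspace $V\subseteq\mathbb R^{\mathcal X}$ of dimension $D$ and any $\alpha>0$, there is $\mu\colon\mathcal X\to[0,1]$, different from $1$ at no more than $D/\alpha$ points, such that the orthogonal projector onto $\mu V=\{\mu F:F\in V\}$ has all diagonal entries at most $\alpha$.

Below, expectations and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to the uniform distribution on $\mathcal X$. Given $a$ and $\mu$, define
$$\|F\|=\|\mu F\|_2,\qquad u(z)=\delta\,(z-\mathbb Ez_a),\qquad \overline F(z)=\sigma\,\mathbb E\bigl[\mu F\,[\![z_a=z]\!]\bigr].$$
The *profile* $\overline F$ is linear in $F$, and $\overline F(z)\ge0$ if $F\ge0$ on the level set $\{z_a=z\}$. Call $F$ *level-signed* if it has constant sign on each level set.

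**Lemma 7 (profiles)** *Let $V\subseteq\mathbb R^{\mathcal X}$ have dimension $1\le D\le e^m$. There are $a\in\mathcal X$ and a nonzero $\mu\colon\mathcal X\to[0,1]$ such that the following hold for all $F\in V$.*

*(a) There is an entire function $H_F$ with $|H_F(u)|\le e^{m+16m|u|^2}\|F\|$ for all $u\in\mathbb C$, and $|\overline F(z)-H_F(u(z))|\le2^{-L}\|F\|$ for all integers $z$.*

*(b) If $F$ is level-signed, then $|\overline F(z)|\ge e^{-m}\|F\|$ for some integer $z$ with $|u(z)|\le1$.*

PROOF Apply the cited lemma with $\alpha=2D/|\mathcal X|$, and let $\Pi$ be the projector. Then $\mu=1$ on at least half of $\mathcal X$, and $\|\mu F\|_\infty\le\sqrt{2D}\,\|F\|$. Since $\|F\|^2\le\|\mu F\|_\infty\|\mu F\|_1$, we get
$$\|F\|\le\sqrt{2D}\,\|\mu F\|_1.\tag{3}$$

Let $\kappa(\vartheta)$ be the $L^2$ operator norm of the kernel $e^{\mathrm i\vartheta z_a(x)}$. This kernel is a tensor product of matrices
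$$\frac12\begin{pmatrix}1&1\\1&e^{\mathrm i\varphi}\end{pmatrix},\qquad\varphi=2^j\vartheta .$$
Each has norm at most $1$, and norm exactly $\cos(\varphi/4)$ when $|\varphi|\le\pi$.

Write $\xi=\sigma\vartheta$ with $|\vartheta|\le\pi$. Call $\xi$ *low* if $|\vartheta|\le\pi2^{-L}$, and *high* otherwise. For low $\xi$, the $40L$ factors with $j=L$ give $\kappa\le e^{-\xi^2/32}$. For high $\xi$, some $j<L$ has $2^j|\vartheta|\in(\pi/2,\pi]$, so $\kappa\le\cos(\pi/8)^{40L}\le e^{-3L}$.

Put $\omega_a(\xi)=\|\Pi e^{\mathrm i\vartheta z_a}\|_2$. Expanding in an orthonormal basis of $\mu V$ gives $\mathbb E_a\,\omega_a(\xi)^2\le D\kappa(\vartheta)^2$. By averaging, some $a$ therefore satisfies
$$\int_{\rm low}\omega_a(\xi)e^{\xi^2/64}\,d\xi+\frac{e^{3L}}\sigma\int_{\rm high}\omega_a(\xi)\,d\xi\le(8\sqrt\pi+2\pi)\sqrt D\le e^m.\tag{4}$$
Fix this $a$. Fourier inversion gives
$$\overline F(z)=\frac1{2\pi}\int_{|\xi|\le\pi\sigma}e^{-\mathrm i\xi\sqrt m\,u(z)}\;\mathbb E\bigl[\mu F\,e^{\mathrm i\xi(z_a-\mathbb Ez_a)/\sigma}\bigr]\,d\xi .$$
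The expectation has modulus at most $\omega_a(\xi)\|F\|$. Let $H_F(u)$ be the integral over low $\xi$, with $u$ in place of $u(z)$. Its growth bound follows from (4) and the inequality $|\xi|\sqrt m\,|u|\le\xi^2/64+16m|u|^2$. The high part is at most $e^m\sigma e^{-3L}\|F\|\le2^{-L}\|F\|$. This proves (a).

The squared coefficients of $z_a$ sum to at most $\frac43\sigma^2$. By Hoeffding's inequality, $|u(z_a(x))|>1$ with probability at most $2e^{-3m/2}$. By Cauchy–Schwarz and (3), this event carries at most half of $\|\mu F\|_1$. For level-signed $F$, it follows that
$$\frac1\sigma\sum_{|u(z)|\le1}|\overline F(z)|\ge\frac{\|F\|}{2\sqrt{2D}}.$$
The sum has at most $3\sigma\sqrt m$ terms, which gives (b). ∎

Part (a) and Cauchy's estimate imply that, for $F\in V$ and $|u(z)|\le4$,
$$|\overline F(z)|\le e^{Cm}\|F\|,\qquad|\overline F(z)-\overline F(z-1)|\le e^{Cm}2^{-L}\|F\|.\tag{5}$$

The next lemma is the obstruction. Around any central point, there is a scale at which a vector of profiles is nearly even or nearly odd. The proof uses the central index of a power series, a classical device [21]. For vectors, $|\cdot|$ denotes the maximum norm.

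**Lemma 8 (reflection)** *In the setting of Lemma 7, let $F=(F_1,\dots,F_p)$ consist of level-signed members of $V$, with $M=\max_k\|F_k\|>0$. Let $t\in\mathbb Z+\frac12$ satisfy $|u(t)|\le3$, and let $m\le T\le L/m^3$. Then there are $y\in\mathbb Z+\frac12$ with $0<y\delta\le e^{-T}$ and a sign $\varepsilon$ such that $v=\overline F(t+y)$ and $v'=\overline F(t-y)$ satisfy*
$$|v|\ge e^{-Cm^2T}M,\qquad|v'-\varepsilon v|\le e^{-T}|v|.$$

PROOF Expand the vector $(H_{F_k})_k$ at $u(t)$ as $\sum_jb_j\zeta^j$. Cauchy's estimate on a circle of radius $8$ gives $|b_j|\le e^{Cm}8^{-j}M$. By Lemma 7, the series has norm at least $e^{-m}M/2$ at some $|\zeta|\le4$. At that point the terms with $j>Cm$ contribute at most $e^{-m}M/4$. Hence $|b_{j_0}|\ge e^{-Cm}M$ for some $j_0\le Cm$.

For $0<\rho\le1$, let $j(\rho)$ be the largest index maximizing $|b_j|\rho^j$. It is non-decreasing in $\rho$. If $j(\rho)>j_0$, then $|b_{j(\rho)}|\ge|b_{j_0}|$. In either case, $j(\rho)\le Q$ for a fixed integer $Q\le Cm$.

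Let $\Lambda=20e^T$ and $\rho_i=\Lambda^{-2i}$ for $0\le i\le Q+1$. For some $i\le Q$ we have $j(\rho_i)=j(\rho_{i+1})$; call this index $j$. The interval $[\rho_i/(2\Lambda),\rho_i/\Lambda]$ has length at least $e^{-CmT}\ge\delta$. It therefore contains a point $\rho=y\delta$ with $y\in\mathbb Z+\frac12$.

Put $W=|b_j|\rho^j$. Maximality of $j$ at $\rho_i$ and at $\rho_{i+1}$ gives
$$|b_l|\rho^l\le\Lambda^{-(l-j)}W\quad(l>j),\qquad|b_l|\rho^l\le(2/\Lambda)^{j-l}W\quad(l<j).$$
These terms sum to at most $4W/\Lambda$. They also show that $W\ge|b_{j_0}|\rho^{j_0}\ge e^{-Cm^2T}M$. Since $L\ge m^3T$, the approximation error $2^{-L}M$ is at most $W/\Lambda$. Thus
$$|\overline F(t\pm y)-b_j(\pm\rho)^j|\le5W/\Lambda .$$
It follows that $|v|\ge W/2$ and $|v'-(-1)^jv|\le10W/\Lambda\le e^{-T}|v|$. ∎

### 4.3 Proof of the lower bounds

PROOF OF THEOREM 5 We show that any model as in (a) or (b) has $D+1>e^m$. Since $N$ is polynomial in $m$, this proves the theorem for the values of $N$ above. Other large $N$ follow by adding dummy coordinates.

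Suppose that $D+1\le e^m$. Let $V$ be spanned by the features and the constant function $\mathbf 1$, and take $a$ and $\mu$ from Lemma 7. There is an integer $z^*$ with $|u(z^*)|\le1$ and
$$\overline{\mathbf 1}(z^*)\ge e^{-m}\|\mathbf 1\|.\tag{6}$$
Choose $t_0$ so that the jump from rank $1$ to rank $K$ lies at $z^*-\frac12$. Then every jump $t$ has $|u(t)|\le3$. The offsets $y$ of Lemma 8 are smaller than $\Delta$, so $t\pm y$ lie in the two steps adjacent to $t$.

Let $F_k=f(\cdot,k)\in V$, where $f$ is the model's representation of $r_{a,t_0}$. Raising all thresholds by the same small amount, we may assume that no $F_k$ vanishes anywhere. Each $F_k$ is then level-signed, and $\|F_k\|>0$.

We use the following observation twice. Given fewer than $2K^2$ numbers, there is a $T\in\{m^{3i+1}:0\le i<2K^2\}$ such that
$$\text{none of the numbers lies in }(e^{-m^3T},\,e^{-T}].\tag{7}$$
This holds because the $2K^2$ intervals are disjoint. Any such $T$ satisfies $m\le T$ and $2T\le L/m^3$.

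*Part (a).* Rescale each $F_k$ to have norm $1$. These functions span a space of dimension at most $s+1$, and $2^{s+1}\le n$. For each dyadic interval $S\subseteq\{1,\dots,2^{s+1}\}$, let $A_S$ be the operator $\lambda\mapsto\sum_{k\in S}\lambda_k\mu F_k$ from Euclidean $\mathbb R^S$ to $L^2$. These operators have fewer than $2K^2$ nonzero singular values in total. Choose $T$ as in (7) for these values, and put $\eta=e^{-m^3T}$.

Let $\operatorname{rk}(S)$ be the number of singular values of $A_S$ above $e^{-T}$. It is monotone under inclusion and lies between $1$ and $s+1$. Some dyadic $S$ has two halves $I,I'$ with
$$\operatorname{rk}(I)=\operatorname{rk}(I')=\operatorname{rk}(S).$$
Otherwise we could pass $s+1$ times to a half with smaller $\operatorname{rk}$, and reach $0$.

Let $P$ project onto the span of the first $\operatorname{rk}(S)$ left singular vectors of $A_S$. Then $A_S-PA_S$ has norm at most $\eta$, and so does $A_I-PA_I$. Hence $PA_I$ has $\operatorname{rk}(S)$ singular values of size at least $e^{-T}/2$, and it maps onto the range of $P$. For each $k\in S$ there is therefore a vector $\lambda$ of Euclidean norm at most $2e^T$ with $PA_I\lambda=P(\mu F_k)$. It satisfies
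$$\Bigl\|F_k-\sum_{l\in I}\lambda_lF_l\Bigr\|\le3e^T\eta .$$
By (5), whenever $|u(z)|\le4$,
$$\max_{k\in S}|\overline{F_k}(z)|\le2Ke^T\max_{l\in I}|\overline{F_l}(z)|+3e^{Cm+T}\eta.\tag{8}$$
The same inequality holds with $I'$ in place of $I$.

Write $I=\{p,\dots,q-1\}$, and let $t$ be the jump from rank $p$ to rank $q$. Across $t$, the functions indexed by $I$ change sign, while those indexed by $I'$ do not. Apply Lemma 8 to $(F_k)_{k\in S}$ with parameter $2T$.

If $\varepsilon=1$, then $|v_l|\le|v_l-v_l'|\le e^{-2T}|v|$ for all $l\in I$. If $\varepsilon=-1$, then $|v_l|\le|v_l+v_l'|\le e^{-2T}|v|$ for all $l\in I'$. In either case (8) gives
$$|v|\le2Ke^{-T}|v|+3e^{Cm+T-m^3T}.$$
For large $m$, this contradicts $|v|\ge e^{-Cm^2T}$.

*Part (b).* Here we do not rescale, so $F_1\ge\dots\ge F_n$. Since $s<n$, the rows of the coding matrix are linearly dependent. Thus
$$\sum_{k=1}^n\lambda_kF_k=\lambda_0\mathbf 1,\qquad\max_{1\le k\le n}|\lambda_k|=1.\tag{9}$$
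Let $M=\max_k\|F_k\|$. The jump from rank $1$ to rank $K$ yields two facts.

First, the constant in (9) is negligible. For every $k$ we have $\overline{F_k}(z^*)\ge0\ge\overline{F_k}(z^*-1)$, so (5) gives $|\overline{F_k}(z^*)|\le e^{Cm}2^{-L}M$. Together with (6) and (9), this yields
$$\|\lambda_0\mathbf 1\|\le ne^{Cm}2^{-L}M.\tag{10}$$

Second, $F_1$ is not negligible. Apply Lemma 8 at this jump, with parameter $m$, to a single $F_k$ of norm $M$. It gives a level $z$ of rank $K$ with $\overline{F_k}(z)\ge e^{-Cm^3}M$. By rank-monotonicity, $\overline{F_1}(z)\ge\overline{F_k}(z)$. Hence (5) gives
$$\|F_1\|\ge e^{-Cm^3}M.\tag{11}$$

Choose $T$ as in (7) for $|\lambda_1|,\dots,|\lambda_n|$. Let $q$ be the largest index with $|\lambda_q|>e^{-T}$, so that $|\lambda_k|\le e^{-m^3T}$ for $k>q$. Let $t$ be the jump from rank $q$ to rank $1$, and apply Lemma 8 there to $(F_1,\dots,F_q)$ with parameter $2T$. By (11),
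$$|v|\ge e^{-Cm^2T}M.\tag{12}$$

On the side of rank $1$, rank-monotonicity gives $0\ge v_1\ge\dots\ge v_q$, so $|v_q|=|v|$. On the side of rank $q$, we have $v'_k\ge0$ for $k<q$ and $v'_q\le0$. In particular $|v'_q+v_q|\ge|v|$, which rules out $\varepsilon=-1$. So $\varepsilon=1$, and $|v_k|\le e^{-2T}|v|$ for all $k<q$.

Now take profiles in (9) at $t+y$ and isolate the term $\lambda_qv_q$. By (5) and (10),
$$e^{-T}|v|\le ne^{-2T}|v|+ne^{Cm}\bigl(e^{-m^3T}+2^{-L}\bigr)M .$$
Since $L\ge2m^3T$, this contradicts (12) for large $m$. ∎

## 5 Conclusion

Consistency and rank-monotonicity give the same cost guarantee in the reduction of Li and Lin, but they allow very different amounts of sharing. For exact representation with polynomially many features, consistency needs $\Theta(\log K)$ scores, and one coding matrix serves every linear class. Rank-monotonicity needs all $K-1$ scores in the worst case.

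The degree in Theorem 4 is too large for direct practical use, and the exponent in Theorem 5 decreases with $K$. We have not determined the constant in front of $\log_2K$, which lies between $1$ and $3$. We also leave open whether comparable lower bounds hold when a constant fraction of the inputs may be misranked.
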